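# How Many Kernels Does the Group Linear Separable Case Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit multiclass classification of examples that are group weakly linear separable with margin $\gamma$. Fakcharoenphol and Prompak used one kernel to separate each class from the rest. We determine how far the resulting margin can be improved with $N$ arbitrary kernels. A margin of $e^{-s}$, where $\ln^3(1/\gamma)\ll s\ll1/\gamma$, requires
$$\ln N=(1+o(1))\frac{\pi^2}{16\gamma^2s},$$
and random Fourier features attain this, constant included. In particular, the best margin of one kernel is $e^{-\Theta(1/\gamma)}$, so the published exponent $\sqrt{1/\gamma}$ fails under the printed definition. Its proof tacitly assumes that the classes of a group occupy disjoint intervals. Under that assumption, with more than $2s$ groups and $s=O(\gamma^{-2/5})$, we show that the answer is $\ln N=\tilde\Theta(\gamma^{-2}s^{-4})$. This second law also holds for ordinary weak separability. The upper bounds on $N$ carry a polynomial factor in the dimension, and they give bandit algorithms that trade running time for mistakes.

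## 1 Introduction

In bandit multiclass classification [KST08], a learner sees points one at a time, guesses one of $K$ labels for each, and is told only whether the guess was right. Its cost is the number of wrong guesses.

For weakly linear separable examples with margin $\gamma$, Daniely and Helbertal [DH13] gave an inefficient algorithm with $\tilde O(K/\gamma^2)$ mistakes. Beygelzimer et al. [BPS+19] gave an efficient one. Following Klivans and Servedio [KS08], they used a kernel to separate every class from the rest, at a large loss of margin. Fakcharoenphol and Prompak [FP19] arranged the classes in $L$ groups, each resolved by one direction, and stated a margin of $2^{-\tilde O(\sqrt{1/\gamma}\log L)}$ for the same kernel.

In this paper, we ask what a better margin costs. The learner may fix $N$ kernels in advance and combine them with weights of bounded $\ell_1$ norm. In our algorithms, the running time is linear in $N$, while the mistake bound depends only on $\ln N$ and the margin. We find the optimal relation between $N$ and the margin.

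The answer depends on a detail of the definition. As printed, it lets two classes alternate many times along the direction of their group. The proof in [FP19] treats only the *ordered* case, in which they do not. We treat both cases.

The closest earlier work gives end points of such a curve. Shalev-Shwartz, Shamir and Tromer [SST12] contrast exhaustive search with a single kernel for halfspaces with a Lipschitz transfer function, and point out the lack of matching lower bounds. Servedio, Tan and Thaler [STT12] trade time for mistakes for decision lists, using monomials as features. Recent algorithms for intersections of halfspaces [APS26, PV26, Lu26] have exponents that depend on the dimension, and [Lu26] includes an upper bound trading time for samples for two halfspaces. We know of no earlier matching bounds for arbitrary families of kernels under weak or group separability.

Section 2 fixes the setting. Section 3 states and proves the results. Section 4 gives a one-dimensional example on which the algorithm analyzed in [FP19] makes $e^{\Omega(1/\gamma)}$ mistakes.

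## 2 Definitions and problem settings

Examples lie in the unit ball $\mathrm B$ of $\mathbb R^d$. Throughout, $\gamma$ is smaller than a suitable absolute constant and $\lambda=\ln(1/\gamma)$. In our results, $O$ hides absolute constants and $\tilde O$ hides fixed powers of $\lambda$.

### 2.1 Linear separability

Let $g:[K]\to[L]$ partition the classes into $L$ groups. A finite sequence $(x_t,y_t)$ is *group weakly linear separable with margin $\gamma$* [FP19] if there are vectors $u_p,u'_p$, with $\sum_p\|u_p\|^2\le1$ and $\sum_p\|u'_p\|^2\le1$, such that

1. $\langle u_{g(y_t)}-u_p,x_t\rangle\ge\gamma$ for all $p\ne g(y_t)$;
2. $|\langle u'_{g(y_t)},x_t-x_{t'}\rangle|\ge2\gamma$ whenever $y_t\ne y_{t'}$ and $g(y_t)=g(y_{t'})$.

We say *group separable* for short. Project the examples of each group $p$ onto $u'_p$. The sequence is *ordered* if the vectors can be chosen so that different classes of a group project into disjoint intervals. Lemma 1 of [FP19] asserts that this always holds, but condition 2 does not imply it. When all groups are singletons we obtain weak linear separability, and the sequence is ordered.

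If groups $p\ne q$ both occur in the sequence, then $\|u_p-u_q\|\ge\gamma$. So at most one occurring group has $\|u_p\|<\gamma/2$. In upper bound proofs we discard the groups that do not occur and assume $L\le5/\gamma^2$. At most $1+1/\gamma$ classes occur in each group.

### 2.2 Kernel methods

A *dictionary* $\Phi$ of size $N$ consists of maps $\phi_1,\dots,\phi_N$ from $\mathrm B$ into the unit balls of real Hilbert spaces. Equivalently, it consists of $N$ kernels with $k_j(x,x)\le1$. Let
$$\mathcal F(\Phi)=\Big\{x\mapsto\sum_j\langle v_j,\phi_j(x)\rangle:\ \sum_j\|v_j\|\le1\Big\}.$$
The dictionary has *margin $\mu$* on a sequence if, for every class $y$ that occurs, some $F\in\mathcal F(\Phi)$ is at least $\mu$ on the examples of class $y$ and at most $-\mu$ on all others. For $N=1$ this is strong linear separability in feature space, with each class normalized separately.

Fix $d,K,L,\gamma$. Let $N(s)$ be the least size of a dictionary that has margin $e^{-s}$ on every group separable sequence. Define $N_{\rm ord}(s)$ in the same way for ordered sequences.

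Our constructions use features with values in $\mathbb C=\mathbb R^2$, and real trigonometric polynomials $f(x)=\sum_\omega c_\omega e^{i\langle\omega,x\rangle}$. The *bandwidth* of $f$ is $\max\|\omega\|$ and its *weight* is $\sum|c_\omega|$. Under multiplication, bandwidth is subadditive and weight is submultiplicative. In one variable with integer frequencies, we call the bandwidth the *degree*, and the weight is at most $(2\deg f+1)\sup|f|$.

### 2.3 Multiclass linear classification

The algorithm of [BPS+19] keeps one binary learner per class. If some learner accepts $x_t$, it predicts such a class, and on a mistake it gives that learner a negative example. Otherwise it guesses uniformly, and on a correct guess it gives that class's learner a positive example. In [BPS+19, FP19] the learners are Perceptrons with the rational kernel $1/(1-\langle x,x'\rangle/2)$.

Suppose that each learner makes at most $U$ updates and that $K_0$ classes occur. There are at most $KU$ mistakes of the first kind. Each uniform guess causes an update for an occurring class with probability $1/K$. Hence, as in [BPS+19], the expected number of mistakes is at most
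$$K(1+K_0)U. \tag{1}$$
We use Winnow in place of the Perceptron. With $n$ features in $[-1,1]$ and a separator of $\ell_1$ norm at most $1$ and margin $\mu$, normalized Winnow makes $O(\mu^{-2}\ln 2n)$ updates [Lit88; CL06, Chapter 12].

### 2.4 Our contribution

We determine $\ln N(s)$ up to a factor $1+o(1)$, and $\ln N_{\rm ord}(s)$ up to powers of $\lambda$. For the upper bounds, we construct separators of small bandwidth. For the lower bounds, we show that a small dictionary yields a polynomial that grows slowly in the complex plane. Such a polynomial cannot alternate in sign quickly with a large amplitude.

The lower bounds apply to all kernels, efficiently computable or not. They concern margins and are not running time lower bounds for arbitrary algorithms.

## 3 Main result

**Theorem 1 (Group separable case).** Let $s>0$, and suppose that $\delta=\sqrt{\gamma s}+\lambda^3/s$ is at most a sufficiently small absolute constant. Then
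$$\ln N(s)\le(1+O(\delta))\frac{\pi^2}{16\gamma^2s}+2\ln d .$$
If $K>L$ and $d\ge2\gamma^{-6}$, then
$$\ln N(s)\ge(1-O(\delta))\frac{\pi^2}{16\gamma^2s}.$$

**Theorem 2 (Ordered case).** There is an absolute constant $C_0$ such that, for all integers $s$ with $\lambda^{C_0}\le s\le\gamma^{-2/5}/6$,
$$\ln N_{\rm ord}(s)\le\tilde O\Big(\frac1{\gamma^2s^4}\Big)+4\ln d .$$
If $L>2s$ and $d\ge2\gamma^{-6}$, then, even when $K=L$,
$$\ln N_{\rm ord}(s)\ge\frac1{6400\,\gamma^2s^4}.$$

**Corollary 1 (One kernel).** If $K>L$ and $d\ge2\gamma^{-6}$, the best margin that one kernel attains on all group separable sequences is $e^{-\Theta(1/\gamma)}$.

Thus Theorem 3 of [FP19] is false without the ordering assumption, already for $K=2$ and $L=1$, and no other kernel repairs it.

**Corollary 2 (Time against mistakes).** In the setting of either theorem, let $N$ be the size given by its upper bound. There is a bandit algorithm that uses $N\cdot\mathrm{poly}(K,d,1/\gamma)$ arithmetic operations and function evaluations per round. With probability at least $1-\gamma$ over its initialization, its expected number of mistakes on every sequence covered by that theorem is at most $K\gamma^{-O(1)}e^{2s}\ln(2d)$.

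For example, take $s\approx\gamma^{-3/8}$ for weakly separable examples. The exponent of the mistake bound is then $O(\gamma^{-3/8})$, and the exponent of the time per round is $\tilde O(\gamma^{-1/2})$. In the Chebyshev bound of [BPS+19], both exponents are $\tilde O(\gamma^{-1/2}\log K)$.

### 3.1 Intra-group boundaries

We begin with a replacement for Lemma 1 of [FP19] that allows alternation. Its degree is the source of the constant in Theorem 1.

**Lemma 1.** Let $A^+,A^-\subset[-1,1]$ be finite sets at distance at least $2\gamma$, and let $D=\lceil\pi/(2\gamma)\rceil$. There is a trigonometric polynomial $q$ of degree at most $D$ and weight $\gamma^{-O(1)}$ with $q\ge1$ on $A^+$ and $q\le-1$ on $A^-$.

*Proof.* We place a real zero at each sign change, and add complex zeros to make all the zeros evenly spread.

Take the midpoint of each pair of consecutive points of $A^+\cup A^-$ that belong to different sets. If the number of midpoints is odd, add the point $-\pi$. Call the resulting points $z_1,\dots,z_{2j}$. They are at least $2\gamma$ apart and at least $\gamma$ from $A^+\cup A^-$.

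Split $[-\pi,\pi)$ into $2D$ half-open cells of length $\pi/D\le2\gamma$. Each cell contains at most one $z_k$. Let $\xi_1,\dots,\xi_{D-j}$ be the left end points of the second, fourth, … empty cells. With $\rho=1-\gamma$, put
$$q_0(t)=\prod_{k=1}^{2j}2\sin\frac{t-z_k}2\ \prod_{l=1}^{D-j}|e^{i(t-\xi_l)}-\rho|^2 .$$
This is a trigonometric polynomial of degree $D$. Up to a global sign, it has the required signs.

Let $\nu$ put mass $1$ on each $z_k$ and mass $2$ on each $\xi_l$. The first $l$ cells have mass $l$ or $l-1$. So the distribution function of $\nu$ is within $2$ of that of the uniform measure of mass $2D$. The function $V(\theta)=\ln|e^{i\theta}-\rho|$ has mean zero and total variation $O(\lambda)$ over a period. Integration by parts gives $|\int V(t-\xi)\,d\nu(\xi)|=O(\lambda)$ for all $t$.

Since $|e^{i\theta}-\rho|^2=\gamma^2+4\rho\sin^2(\theta/2)$, away from the real zeros we have
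$$q_0(t)^2=e^{2\int V(t-\xi)d\nu(\xi)}\prod_k\Big(\rho+\frac{\gamma^2}{4\sin^2((t-z_k)/2)}\Big)^{-1}.$$
The last product is at most $\rho^{-2D}=O(1)$, so $\sup|q_0|\le\gamma^{-O(1)}$. If $t\in A^+\cup A^-$, the distances to the zeros on either side are at least $\gamma,3\gamma,5\gamma,\dots$. The fractions then sum to $O(1)$, so $|q_0(t)|\ge\gamma^{O(1)}$. A multiple of $q_0$ proves the lemma. ∎

### 3.2 Margin transformation

This section proves the upper bounds. We first show that one Gaussian sample can simulate all Gaussians with nearby means. The method is truncated importance sampling; compare [CD18].

**Lemma 2 (Sampling).** Let $A,\kappa\ge1$, $0<\eta\le1$ and $\Lambda=\ln(8/\eta)$. Let $\psi:\mathbb R^n\times\mathrm B\to\mathbb C$ be continuous, with $|\psi|\le1$ and with $\psi(\zeta,\cdot)$ being $A(1+\|\zeta\|)$-Lipschitz. Let $Z,\zeta_1,\dots,\zeta_N$ be independent standard Gaussian vectors in $\mathbb R^n$, where
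$$N\ge C\eta^{-2}e^{\kappa+2\sqrt{\kappa\Lambda}}(n+d)\ln(2An\kappa/\eta)$$
for a large absolute constant $C$. With probability at least $1/2$, for every $v$ with $\|v\|^2\le2\kappa$ there are $p_j\ge0$ with $\sum_jp_j\le2$ and
$$\sup_{x\in\mathrm B}\Big|\sum_jp_j\psi(\zeta_j,x)-\mathbb E\,\psi(v+Z,x)\Big|\le\eta .$$

*Proof.* Let $\ell_v(\zeta)=e^{\langle\zeta,v\rangle-\|v\|^2/2}$, so that $\mathbb E\,\psi(v+Z,x)=\mathbb E\,\ell_v(Z)\psi(Z,x)$. Put
$$M=e^{\kappa+2\sqrt{\kappa\Lambda}},\qquad \Gamma=\sqrt{2\kappa}+\sqrt{8n/\eta}.$$
Let $\tilde\ell_v$ equal $\ell_v$ where $\ell_v\le M$ and $\|\zeta\|\le\Gamma$, and equal $0$ elsewhere. For $\zeta=v+Z$, each condition fails with probability at most $\eta/8$, by the Gaussian tail bound and Markov's inequality respectively. Truncation therefore changes the expectation by at most $\eta/4$.

Set $p_j=\tilde\ell_v(\zeta_j)/N$. We have $\tilde\ell_v\le M$, $\mathbb E\,\tilde\ell_v(Z)\le1$ and $\mathbb E\,\tilde\ell_v(Z)^2\le M$. For fixed $(v,x)$, Bernstein's inequality gives $\sum p_j\le2$ and total error at most $\eta/2$, except with probability $5e^{-\Omega(N\eta^2/M)}$.

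Take a union bound over nets of radius $\eta/(8A(1+\Gamma))$ for $v$ and $x$. The logarithm of the number of pairs is $O((n+d)\ln(2An\kappa/\eta))$. For general $v$, use the weights of the nearest net point. The sum is $2A(1+\Gamma)$-Lipschitz in $x$. The expectation is $A(1+\Gamma)$-Lipschitz in $x$ and $1$-Lipschitz in $v$. Rounding thus adds at most $\eta/2$. ∎

Our main instance is the random Fourier feature [RR07], $\psi(\zeta,x)=e^{i\sqrt{2b}\langle\zeta,x\rangle}$ with $b\ge1$. For $v=\omega/\sqrt{2b}$,
$$\mathbb E\,\psi(v+Z,x)=e^{-b\|x\|^2}e^{i\langle\omega,x\rangle}. \tag{2}$$
So $\kappa=\beta^2/(4b)$ covers all frequencies with $\|\omega\|\le\beta$. The factor $e^{-b\|x\|^2}$ lies in $[e^{-b},1]$ and does not affect signs.

Say that a function *separates* class $y$ if it is at least $1$ on that class and at most $-1$ on all other examples. The next two theorems are proved in Section 3.3.

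**Theorem 3.** Every class occurring in a group separable sequence is separated by a trigonometric polynomial of bandwidth at most $D=\lceil\pi/(2\gamma)\rceil$ and weight $e^{O(\lambda^3)}$.

For the ordered case, fix an integer $s$ with $4\le s\le\gamma^{-2/5}$, and put
$$w=\gamma s^2,\qquad\sigma=\frac{w}{12\lambda},\qquad\mathcal C=w\mathbb Z\cap[-1,1].$$
Note that $\gamma\le w\le\gamma^{1/5}$ and $s\le w^{-2}$. Let $Q$ be the upper tail function of the standard normal distribution. A *gate* is a function
$$\chi(x)=\prod_{p=1}^nQ\Big(\frac{\langle a_p,x\rangle-c'}{\sigma}\Big),\qquad 0\le n\le\frac5{\gamma^2},\quad\sum_p\|a_p\|^2\le1,\quad c'\in\mathcal C+\frac{4w}3 .$$

**Theorem 4.** Every class occurring in an ordered sequence is separated by a real function of the form $\int\chi(x)e^{i\langle\omega,x\rangle}d\nu(\chi,\omega)$. Here $\nu$ is a complex measure of total variation $e^{\tilde O(s)}$, supported on finitely many gates and on frequencies with $\|\omega\|\le\tilde O(\sqrt s/w)$.

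*Proof of the upper bound in Theorem 1.* Let $W=e^{O(\lambda^3)}$ be the weight bound of Theorem 3. Apply Lemma 2 to (2) with
$$b=s-\ln(4W),\qquad\eta=\frac{e^{-b}}{2W}=2e^{-s},\qquad\kappa=\frac{D^2}{4b}.$$
Let $f$ be a separator from Theorem 3. Approximating each of its terms gives a function $\operatorname{Re}\sum_jc_j\psi(\zeta_j,x)$, with $\sum|c_j|\le2W$, that is within $e^{-b}/2$ of $e^{-b\|x\|^2}f(x)$. Dividing by $2W$ gives margin $e^{-b}/(4W)=e^{-s}$.

The size satisfies $\ln N\le\kappa+O(\sqrt{\kappa s}+s)+2\ln d$. Finally, $\kappa=(1+O(\delta))\pi^2/(16\gamma^2s)$ and $s/\kappa=O(\delta^4)$. ∎

*Proof of the upper bound in Theorem 2.* Let $W=e^{\tilde O(s)}$ bound the total variation in Theorem 4, and let $\eta=e^{-s}/(6W)$. Sample Fourier features with $b=s$ and $\kappa=\tilde O(w^{-2})$.

For each pair $(n,c')$ with $n\ge1$, also apply Lemma 2 in $(\mathbb R^d)^n$ to
$$\psi(\zeta,x)=\prod_{p=1}^nQ\left(\frac{\langle\zeta^{(p)},x\rangle/\sqrt2-c'/\sigma}{\sqrt{1-\|x\|^2/2}}\right).$$
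Independent Gaussian variances add, so for $v=(\sqrt2a_p/\sigma)_p$ the expectation $\mathbb E\,\psi(v+Z,x)$ is exactly the gate $\chi(x)$. We may take $\kappa=\sigma^{-2}$ and $A=\gamma^{-O(1)}$. For $n=0$, use the constant feature.

The dictionary consists of all products of a Fourier feature and a gate feature. There are $\gamma^{-O(1)}$ pairs $(n,c')$, so
$$\ln N\le\tilde O(w^{-2}+s)+4\ln d=\tilde O(\gamma^{-2}s^{-4})+4\ln d.$$
Each function $\chi(x)e^{i\langle\omega,x\rangle-s\|x\|^2}$ is approximated within $3\eta$ by a combination with coefficients summing to at most $4$. The coefficients depend only on the nearest net points, so we can integrate them against $\nu$. Taking real parts gives margin $e^{-s}/(8W)\ge e^{-s\lambda^C}$ for an absolute constant $C$. To finish, use $\lfloor s/\lambda^C\rfloor$ in place of $s$. ∎

*Proof of Corollary 2.* Repeat each sample above $O(\lambda)$ times and take the union. The failure probability drops below $\gamma$, and the size bounds still hold. Run Winnow on the real and imaginary parts of the features, together with a constant feature for the classes that never occur. Then (1) applies with $U=O(e^{2s}\ln 2N)$ and $K_0=O(\gamma^{-3})$. ∎

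### 3.3 Separating polynomials

We use three standard properties of the Chebyshev polynomial $T_n$. It is bounded by $1$ in absolute value on $[-1,1]$. It satisfies $T_n(1+\epsilon)\ge1+n^2\epsilon$ for $\epsilon\ge0$. The absolute values of its coefficients sum to at most $3^n$.

We also use the sigmoid
$$\alpha_w(t)=\frac{\sin t}{\sqrt{w^2+\sin^2t}},$$
which is odd, bounded by $1$, and increasing on $[-\pi/2,\pi/2]$. The second part of the next lemma adapts Newman's approximation [New64, BRS95].

**Lemma 3.** Let $\gamma^2\le w\le1$. Uniformly on $\mathbb R$, the function $\alpha_w$ is within $\gamma^2$ of

1. a trigonometric polynomial $P_w$ of degree $O(\lambda/w)$ and weight $\gamma^{-O(1)}$;
2. a ratio $R_w$ of trigonometric polynomials of degree $O(\lambda^2)$ and weight $e^{O(\lambda^3)}$, whose denominator is at least $1$.

*Proof.* For $|\operatorname{Im}t|\le w/2$ we have $\operatorname{Re}(w^2+\sin^2t)\ge w^2-\sinh^2(w/2)\ge w^2/2$. So $\alpha_w$ is analytic and $O(1/w)$ in this strip, and its $l$-th Fourier coefficient is $O(w^{-1}e^{-w|l|/2})$. Truncating the Fourier series gives $P_w$.

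For the ratio, let $n=\lceil4\lambda\rceil$ and write
$$a(r)=\prod_{l=0}^n(1+2^lr)^n=a_0(r^2)+r\,a_1(r^2).$$
For $2^{-n}\le r\le2$, some $2^lr$ lies in $[1,2]$, so $|a(-r)|\le3^{-n}a(r)$. Hence
$$\frac{r\,a_1(r^2)}{a_0(r^2)}=\frac{a(r)-a(-r)}{a(r)+a(-r)}$$
is within $3^{1-n}\le\gamma^2$ of $1$. Substitute $r^2=w^2+\sin^2t$ and set $R_w=\sin t\cdot a_1(r^2)/a_0(r^2)$. The denominator is at least $1$, and both weights are at most $a(2)=e^{O(n^3)}$. ∎

In the next two proofs, fix a class $y$, write $g=g(y)$, and put $z_p=\langle u_p,x\rangle$.

*Proof of Theorem 3.* Apply Lemma 1 to the projections onto $u'_g$ of class $y$ and of the rest of its group, obtaining $q$. Choose an integer $r=O(\lambda)$ with $4^r\ge L(2\sup|q|+1)$. Let $k=\lceil C\lambda^2\rceil$ and
$$H(t)=T_{2k}\big(1-P_{\gamma k^2}(t)\big)^{2r}\ge0 .$$
For $\gamma\le t\le\sqrt2$ we have $\alpha_{\gamma k^2}(t)\ge1/(2k^2)$. Therefore $0\le P_{\gamma k^2}(t)\le2$ and $P_{\gamma k^2}(-t)\le-1/(4k^2)$, which give $H(t)\le1$ and $H(-t)\ge4^r$.

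The degree of $H$ is $O(\lambda^2/(\gamma k))$, which is at most $1/\gamma$ if $C$ is large. Its supremum, and hence its weight, is $e^{O(\lambda^3)}$. Define
$$f(x)=2q(\langle u'_g,x\rangle)-\frac1L\sum_{p\ne g}H(z_g-z_p).$$
Since $\|u_g-u_p\|\le\sqrt2$, this is at least $1$ on class $y$, at most $-2$ on the rest of group $g$, and at most $-1$ on the other groups. Its bandwidth is at most $\max\{D,\sqrt2/\gamma\}=D$. ∎

*Proof of Theorem 4.* Call a group $p\ne g$ *light* if $\|u_p\|\le s^{-1/2}$, and *heavy* otherwise. Fewer than $s$ groups are heavy. Let $z^*=\max_{p\text{ light}}z_p$, so that $|z^*|\le1/2$.

High frequencies are affordable only in light directions, and $u_g$ need not be short. We therefore compare $z_g$ and the light scores separately against a level $c\in\mathcal C$, and then select the levels near $z^*$. If no group is light, Step 1 alone gives the separator.

*Step 1: a separator for each level.* Let $[t_-,t_+]$ be the smallest interval containing the projections of class $y$ onto $u'_g$. Let $\mathcal A$ consist of the affine functions $z_g-z_p$ for heavy $p$, together with
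$$\langle u'_g,x\rangle-t_-+\gamma\qquad\text{and}\qquad t_++\gamma-\langle u'_g,x\rangle .$$
All of them are at least $\gamma$ on class $y$. Because the sequence is ordered, one of them is at most $-\gamma$ on each other example from group $g$ or from a heavy group. They are bounded by $2+\gamma$ in absolute value. So, for $\ell\in\mathcal A$, the quantity $(1-R_{\gamma^2}(\ell))^2$ is at most $9\gamma^4$ when $\ell\ge\gamma$, and at least $3$ when $\ell\le-\gamma$.

Choose an integer $r=O(\lambda)$ with $4^r\ge6L$. Put $\Delta_p=R_w(z_g-c)-P_w(z_p-c)$ and
$$h_c=2-\sum_{\ell\in\mathcal A}\big(1-R_{\gamma^2}(\ell)\big)^2-\frac1{2L}\sum_{p\text{ light}}T_{10s}(1-\Delta_p/2)^{2r}.$$

Consider an example with $c-w\le z^*\le c+2w$. The numbers $z_g-c$ and $z_p-c$, for light $p$, lie in $[-\pi/2,\pi/2]$, where $\alpha_w$ is increasing. On $[-3w,3w]$ we have $\alpha_w'\ge1/(40w)$. Moving by $\gamma$ from $z^*-c$ thus changes $\alpha_w$ by at least $1/(40s^2)$.

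- If the example has class $y$, then $z_g\ge z^*+\gamma$. So $0\le\Delta_p\le3$ for every light $p$, and $h_c\ge1$.
- If it belongs to a light group $p$, then $z_p=z^*\ge z_g+\gamma$. So $\Delta_p\le-1/(50s^2)$, the corresponding Chebyshev value is at least $2$, and $h_c\le-1$.
- In all other cases the sum over $\mathcal A$ is at least $3$, and $h_c\le-1$.

Multiply $h_c$ by the squared denominator of each $R_{\gamma^2}(\ell)$, and by the $20sr$-th power of the denominator of $R_w(z_g-c)$. These factors are at least $1$, so the three conclusions persist. The result is a trigonometric polynomial $f_c$ of weight at most $W_0=e^{\tilde O(s)}$ and bandwidth
$$\tilde O(s)+\tilde O(s/w)\,s^{-1/2}=\tilde O(\sqrt s/w).$$

*Step 2: suppressing levels that are too high.* Let
$$J_c=\sum_{p\text{ light}}\big(2+2P_w(z_p-c)\big)^{2k}\ge0 .$$
If $c\le z^*\le c+w$, then $J_c\ge1$. Since $\alpha_w\le-0.7$ on $[-\pi/2,-w]$, we have $J_c\le L(2/3)^{2k}$ whenever $z^*<c-w$. Choose an integer $k=\tilde O(s)$ with $|\mathcal C|L(2/3)^{2k}W_0\le1/8$. The polynomials $J_cf_c$ have bandwidth $\tilde O(\sqrt s/w)$, and their weights sum to at most $W_1=e^{\tilde O(s)}$.

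*Step 3: suppressing levels that are too low.* Let
$$\Psi(\tau)=Q(\tau)\exp(-\gamma^4e^{\tau}),\qquad\tau_p=\frac{z_p-c-4w/3}{\sigma},\qquad\Pi_c=\prod_{p\text{ light}}\Psi(\tau_p)\in[0,1].$$
If $z^*\le c+w$, then every $\tau_p\le-4\lambda$. Each factor is then at least $1-1/(2L)$, so $\Pi_c\ge1/2$. If $z^*>c+2w$, then some $\tau_p>8\lambda$, so $\Pi_c\le\exp(-\gamma^{-4})\le1/(8W_1)$.

Evaluate $f=\sum_{c\in\mathcal C}\Pi_cJ_cf_c$ on any example. The terms with $c-w\le z^*\le c+2w$ have the correct sign or vanish. One of them has $c\le z^*\le c+w$, and its absolute value is at least $1/2$. All remaining terms contribute at most $1/4$ in total. So $f$ has the correct sign and $|f|\ge1/4$.

*Step 4: expanding $\Pi_c$.* We truncate a product of rapidly decaying expansions, an idea from [She13]. Write $\Psi=Q+E$. For $\tau=a+ib$ with $|b|\le1$, we have $\operatorname{Re}e^\tau\ge0$. Integrating the Gaussian density along a horizontal line gives $|Q(\tau)|\le e^{1/2}Q(a)$. Hence
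$$|E(\tau)|\le e^{1/2}\gamma^4Q(a)e^a,\qquad\text{where}\quad\int_{\mathbb R} Q(a)e^a\,da=e^{1/2}.$$
Shifting the contour in the Fourier transform shows that $E(\tau)=\int\hat E(\xi)e^{i\xi\tau}d\xi$ on $\mathbb R$, with $|\hat E(\xi)|\le\gamma^4e^{1-|\xi|}/(2\pi)$. In particular, $\int|\hat E(\xi)|e^{|\xi|/2}d\xi\le2\gamma^4\le1/L$.

Summing over sets $S$ of light groups,
$$\Pi_c=\sum_S\ \prod_{p\text{ light},\,p\notin S}Q(\tau_p)\int_{\mathbb R^S}\prod_{p\in S}\hat E(\xi_p)e^{i\xi_p\tau_p}\,d\xi .$$
This is a superposition of gates times waves. Its total variation is at most $(1+1/L)^L\le e$, even after multiplying the density by $e^{\|\xi\|_1/2}$. Deleting all $\xi$ with $\|\xi\|_1>2\ln(8eW_1)$ therefore changes $\Pi_c$ by at most $1/(8W_1)$. The result is still real, by symmetry. Each remaining frequency has norm at most $\|\xi\|_1s^{-1/2}/\sigma=\tilde O(\sqrt s/w)$.

The deletion changes $f$ by at most $1/8$. Eight times the resulting function is the required separator. ∎

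### 3.4 Lower bounds

We hide the direction of a hard sequence by random sign changes, and then average the separators. Such averages and their restrictions are used for XOR functions in communication complexity [GSTW23], and hypercontractivity was applied to one-way protocols in [GKK+07].

We need Bonami's inequality [Bon70]. Let $\mathsf N_\rho$ be the averaging operator on $\{\pm1\}^n$ that multiplies the Fourier coefficient at $S$ by $\rho^{|S|}$. Then $\|\mathsf N_\rho h\|_2\le\|h\|_{1+\rho^2}$ for real $h$ and $0\le\rho\le1$. We write $u\circ z$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector.

**Lemma 4 (Growth).** Let $\Phi$ have size $N$, let $\iota:\{\pm1\}^n\to\mathrm B$ be any map, and choose $F_u\in\mathcal F(\Phi)$ for each $u\in\{\pm1\}^n$. Let $G$ be the multilinear extension to $\mathbb C^n$ of $z\mapsto\mathbb E_uF_u(\iota(u\circ z))$, where $u$ is uniform. Then

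1. $|G(z)|\le N^{\rho^2}$ whenever $\|z\|_\infty\le\rho\le1$;
2. $|G((a+ib)\mathbf 1)|\le N^{b^2/(1-|a|)^2}$ for real $a,b$ with $|a|+|b|<1$.

*Proof.* Write $F_u=\sum_j\langle v_j(u),\phi_j\rangle$, and regard $\phi_j$ as a function on the cube through $\iota$. Fourier expansion gives
$$G(z)=\sum_j\sum_S\langle\hat v_j(S),\hat\phi_j(S)\rangle\prod_{k\in S}z_k .$$
By Cauchy–Schwarz and Parseval, the $j$-th term has modulus at most $(\mathbb E\|\mathsf N_\rho v_j\|^2)^{1/2}$. Let $h_j(u)=\|v_j(u)\|\in[0,1]$. Pointwise, $\|\mathsf N_\rho v_j\|\le\mathsf N_\rho h_j$. Bonami's inequality, concavity and $\sum_j\mathbb Eh_j\le1$ now give
$$|G(z)|\le\sum_j(\mathbb Eh_j)^{1/(1+\rho^2)}\le N^{\rho^2/(1+\rho^2)}\le N^{\rho^2}.$$

For part 2, let $J$ contain each coordinate independently with probability $|a|$. Put $Z_k=\operatorname{sign}a$ on $J$ and $Z_k=ib/(1-|a|)$ off $J$. Multilinearity gives $G((a+ib)\mathbf 1)=\mathbb E\,G(Z)$. Once $J$ and the coordinates of $u$ in $J$ are fixed, we have an average of the same form on the remaining coordinates, still with $N$ feature maps. Apply part 1 to it with $\rho=|b|/(1-|a|)$. ∎

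*Proof of the lower bound in Theorem 1.* Let $n=\lceil\gamma^{-6}\rceil$, $h=2\gamma+4\gamma^2$, and $\iota(\xi)=(\sqrt{(1-\gamma^2)/n}\,\xi,\ \gamma)$, padded with zeros. Since $K>L$, some group $g$ has two classes.

For each $u\in\{\pm1\}^n$, form the sequence of all points $\iota(\xi)$ such that $|\langle u,\xi\rangle/n-kh|\le\gamma^2$ for some integer $k$. Assign the two classes according to the parity of $k$. This sequence is group separable: take $u_g=e_{n+1}$, $u'_g=(u/\sqrt n,0)$, and all other vectors zero.

Let $F_u$ have margin $e^{-s}$ for the even class, and put $P(t)=G(t\mathbf 1)$. For $|kh|\le1$, the value $P(kh)$ is the mean of $G(z)$ over independent signs $z_l$ of mean $kh$. By Hoeffding's inequality, their average is within $\gamma^2$ of $kh$ except with probability $2e^{-1/(2\gamma^2)}$. Since $|F_u|\le1$ and $s\le1/\gamma$,
$$(-1)^kP(kh)\ge e^{-s}/2. \tag{3}$$

Put $\omega=\pi/h$, $s'=s+2\lambda$ and $Y=2s'/\omega$. Then $h\le Y=O(\delta^2)$. Choose an odd multiple $X$ of $h/2$ in $[\sqrt Y,2\sqrt Y]$. Then $X=O(\delta)$ and $X+Y<1$. Consider
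$$I=\frac1{2\pi i}\oint\frac{P(t)\,e^{-s't^2/X^2}}{\sin\omega t}\,dt$$
around the rectangle of points $t=a+ib$ with $|a|\le X$ and $|b|\le Y$. By (3), every residue is positive. The residue at $0$ alone gives
$$I\ge\frac{e^{-s}}{2\omega}\ge\frac{\gamma e^{-s}}{\pi}.$$

Suppose that $\ln N\le(1-X)^2s'(Y^{-2}-X^{-2})$. By part 2 of Lemma 4, the numerator has modulus at most $\exp(s'b^2/Y^2-s'a^2/X^2)$. On the contour, $|\sin\omega t|\ge e^{\omega|b|}/3$. So on all four sides the integrand has modulus at most
$$3\exp\Big(s'\Big(\frac{b^2}{Y^2}-\frac{2|b|}Y-\frac{a^2}{X^2}\Big)\Big)\le3e^{-s'}.$$
The perimeter is less than $4$, so $|I|\le2\gamma^2e^{-s}$, a contradiction. Therefore
$$\ln N>(1-X)^2\Big(1-\frac{Y^2}{X^2}\Big)\frac{\omega^2}{4s'}=(1-O(\delta))\frac{\pi^2}{16\gamma^2s}.\qquad∎$$

*Proof of Corollary 1.* For a small constant $c$, Theorem 1 with $s=c/\gamma$ gives $N(s)>1$. Conversely, take $b=D/2$ in (2) and map $x$ to $\psi(\cdot,x)$ in $L^2$ of the Gaussian measure. This is the feature map of a Gaussian kernel. For $\|\omega\|\le D$, the function (2) is represented by $\ell_v$, whose norm is $e^{\|v\|^2/2}\le e^{D/2}$. Theorem 3 then gives margin $e^{-D-O(\lambda^3)}$. ∎

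In the ordered case, we let one class alternate with many groups along a circle. Encoding alternating labels by an intersection of halfspaces is an idea from [KS09, Tie24].

*Proof of the lower bound in Theorem 2.* Let $m=2s$, $r=5\gamma m^{5/2}\le1/2$ and $n=\lceil\gamma^{-4}\rceil$. For $\xi=(\xi^1,\xi^2)\in\{\pm1\}^{2n}$, put $\iota(\xi)=(\xi/\sqrt n,1)/\sqrt3$. For $u=(u^1,u^2)\in\{\pm1\}^{2n}$, let
$$\tau=\big(\langle u^1,\xi^1\rangle/n,\ \langle u^2,\xi^2\rangle/n\big).$$
Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. Use one class from each of $m+1$ groups, numbered $0,\dots,m$. Give group $0$ the score $\gamma$, each unused group the score $0$, and group $j\in[m]$ the score
$$\gamma+\frac{\langle\mathbf e(2\pi j/m),\tau\rangle-r\cos^2(\pi/(2m))}{\sqrt{6m}} .$$
These scores are linear in $\iota(\xi)$. The squared norms of their weight vectors sum to at most $(\sqrt{5/8}+\gamma\sqrt{3(m+1)})^2\le1$.

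At $\tau=r\mathbf e(\pi k/m)$, for $k=1,\dots,2m$, the winner is group $0$ if $k$ is odd and group $k/2$ if $k$ is even. It leads the other used groups by at least
$$\frac{r\sin^2(\pi/(2m))}{\sqrt{6m}}\ge\frac{r}{\sqrt6\,m^{5/2}}\ge2\gamma .$$
Moving $\tau$ by at most $\gamma$ changes each score by at most $\gamma/2$. So the points $\iota(\xi)$ with $\tau$ within $\gamma$ of one of these $2m$ locations, labeled by their winners, form an ordered sequence with margin $\gamma$.

Let $F_u$ have margin $e^{-s}$ for the class of group $0$. Define the trigonometric polynomial $P(\theta)=G(r\cos\theta\,\mathbf 1,\ r\sin\theta\,\mathbf 1)$. As in (3), now with failure probability at most $4e^{-1/(4\gamma^2)}$, we get $(-1)^{k+1}P(\pi k/m)\ge e^{-s}/2$.

For $|\operatorname{Im}\theta|\le1$, both $|\cos\theta|$ and $|\sin\theta|$ are below $2$, so part 1 of Lemma 4 gives $|P(\theta)|\le N^{4r^2}$. Hence $|\hat P(l)|\le N^{4r^2}e^{-|l|}$, and
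$$\frac{e^{-s}}2\le\Big|\frac1{2m}\sum_{k=1}^{2m}(-1)^kP(\pi k/m)\Big|=\Big|\sum_{l\text{ odd}}\hat P(lm)\Big|\le3e^{-2s}N^{4r^2}.$$
Thus $4r^2\ln N\ge s-\ln6\ge s/2$. Since $4r^2=3200\gamma^2s^5$, the bound follows. ∎

## 4 An example

A small margin does not by itself force mistakes. We close by showing that the mistake bound of [FP19, Corollary 2] also fails without the ordering assumption.

**Proposition 1.** Let $d=1$, $K=2$ and $L=1$. Run the algorithm of Section 2.3 with Perceptrons and the rational kernel, predicting the smallest accepting class when there is one. On some group separable sequence it makes $e^{\Omega(1/\gamma)}$ mistakes in expectation.

*Proof.* Let $n=\lfloor1/(6\gamma)\rfloor$ and $T=\lfloor e^{c/\gamma}\rfloor$ for a small constant $c$. Draw $T$ points independently and uniformly from the union of the intervals $[3\gamma k,3\gamma k+\gamma]$, $0\le k<2n$. Label each by the parity of $k$. The sequence is group separable, and the sampling density is at most $4$.

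Each Perceptron has a score $f(z)=\sum\pm(1-x_tz/2)^{-1}$ with at most $T$ terms, and accepts when the score is nonnegative. An update changes $f'(0)$ by $\pm x_t/2$. For a given round, learner and sign, the probability that $|f'(0)\pm x_t/2|<1/(200T)$ is at most $0.08/T$. So, with probability at least $1/2$, every score produced by an update has $|f'(0)|\ge1/(200T)$.

Such a score is analytic and bounded by $4T$ on $|z|\le3/2$. Suppose that it has $Z$ zeros in $[-1,1]$. The Blaschke factor of each zero for this disc has modulus at most $12/13$ on $|z|\le1$. The maximum principle and Cauchy's estimate give
$$\frac1{200T}\le|f'(0)|\le4T\Big(\frac{12}{13}\Big)^Z,$$
so $Z\le n/4$ if $c$ is small. A score that has never been updated is identically zero.

Hence, before any given round, with probability at least $1/2$ both scores have constant sign on at least $n/2$ of the segments $[6\gamma j,6\gamma j+4\gamma]$, $0\le j<n$. Each segment has probability $1/n$, split equally between the two labels. The conditional probability of a mistake is then at least $1/4$. The expected number of mistakes is at least $T/8$, and averaging gives a fixed sequence with this property. ∎
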